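\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\clip}{clip}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{\scshape\mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape\mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape\mdseries Corollary}

\begin{document}
\title{\sf Compressed Sensing Based on Random Matrices with Repeated Entries:
the Sharp Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ \
The number of Gaussian measurements needed to recover a sparse vector by
$\ell_1$-minimization is given by the Donoho--Tanner curve. Fan, Huang and Zhu
observed that the rows of a random symmetric Bernoulli matrix perform equally
well, although many random signs are used twice. We prove this, and show that
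far more repetition is harmless. Fill an $n\times N$ matrix, with $n$
proportional to $N$, with random signs according to any pattern in which no sign
occurs twice in a row or in a column, and no sign occurs more than
$N\exp(-(\log\log N)^3)$ times. Then exact recovery of every fixed signal has the
Donoho--Tanner phase transition. No independence of rows or of columns is
assumed, and the signal is not random. The bound on the repetitions cannot be
replaced by $cN$ for any $c>0$.

\section{Introduction}
Compressed sensing began with the work of Cand\`es, Romberg and Tao \cite{crt}
and Donoho \cite{don}. A vector $x\in\R^N$ with $k$ nonzero entries is observed
through $\Phi x$, where $\Phi$ is an $n\times N$ matrix with $n<N$, and is
reconstructed by solving
$$\min\|x'\|_1\quad\mbox{subject to}\quad\Phi x'=\Phi x.\eqno(1.1)$$
The restricted isometry property gives the order of magnitude of the required
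$n$. For Gaussian matrices its exact asymptotic value is also known
\cite{don2,dt,almt}. Let $G$ be a standard normal variable and put
$$\psi(\rho)=\min_{\lambda\ge0}\Psi(\lambda),\qquad
\Psi(\lambda)=\rho(1+\lambda^2)+(1-\rho)\E(|G|-\lambda)_+^2.\eqno(1.2)$$
If $k/N\to\rho$ and $n/N\to\delta$, then (1.1) recovers any given $x$ with
probability tending to one when $\delta>\psi(\rho)$, and with probability tending
to zero when $\delta<\psi(\rho)$. This is the {\it Donoho--Tanner phase
transition}.

Matrices with independent entries are expensive to generate, store and apply. Fan,
Huang and Zhu \cite{fhz} proposed instead the matrix $R$ formed by the rows
$\Theta\subset\{1,\dots,N\}$ of a random symmetric $\pm1$ matrix. Their analysis
concerns the restricted isometry property, but their experiments show more: the
success curves of $R$ and of a Gaussian matrix can hardly be told apart. They
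suggest that some kinds of dependence do not affect recovery. This leads to the
question studied here: in which patterns, and how many times, can a random sign
be reused without moving the phase transition?

The known universality theorems are mainly of two kinds. The first needs
independence. Bayati, Lelarge and Montanari \cite{blm} and Oymak and Tropp
\cite{ot} treat independent entries, and \cite{ash,ls} allow dependence inside
independent rows. The second allows structured matrices but needs a random
signal, or a corresponding invariance of the matrix. This includes the results on
message passing and regularized regression in \cite{wzf,dsl}, and those on
convolutions with blocks of fixed size in \cite{dgkz}. For exact recovery the
closest result is that of Chen et al.\ \cite{chen}. They obtain the threshold
(1.2) from a delocalization condition on the row space, when the support and the
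signs of $x$ are uniformly random.

For a Gaussian matrix all supports and signs are equivalent. For a patterned
matrix they are not, and a statement about random signals says nothing about a
signal aligned with the pattern. Examples are a signal supported in $\Theta$ and
measured by $R$, or a periodic signal measured by convolutions. Theorem 2.5 shows
that such alignment can destroy recovery.

We consider the following model. Give each position $(i,j)$ a colour $\chi(i,j)$
and a deterministic sign $s_{ij}$, and set
$$\Phi_{ij}=n^{-1/2}s_{ij}\,\xi_{\chi(i,j)}.\eqno(1.3)$$
The variables $\xi_a$, one for each colour, are independent, with $\E\xi_a=0$,
$\E\xi_a^2=1$ and $|\xi_a|\le\log N$. Random signs are the main case. We call
$\Phi$ a {\it Latin matrix of multiplicity $d$} if no colour occurs twice in a
row or in a column, and each colour occurs at most $d$ times. Thus $d=1$ means
independent entries, $n^{-1/2}R$ has $d=2$, and a partial circulant matrix has
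$d=n$. We prove that all Latin matrices have the transition (1.2) for all fixed
signals, up to a multiplicity $d=N^{1-o(1)}$.

\section{Our contribution}
Throughout, except in Theorem 2.5, $\Phi$ is a Latin matrix of multiplicity $d$.
A set $S\subset\{1,\dots,N\}$ of size $k$ and signs $\sigma\in\{\pm1\}^S$ are
given; they may depend on the pattern, but not on the $\xi_a$. We assume
$$n/N\to\delta\in(0,1),\qquad k/N\to\rho\in(0,1),\qquad
d\le N\exp(-(\log\log N)^3).\eqno(2.1)$$
``With high probability'' means with probability tending to one. Positive
constants $c,C$ do not depend on $N$ and may change from line to line, and $N$ is
always large.

Let $V$ be the disjoint union of the column sets $V_0=S^c$, $V_1=S$ and the set
$V_2$ of rows. Put
$$\pi_\theta=|V_\theta|/n,\qquad K=\lceil(\log\log N)^{5/4}\rceil .$$
Note that $\pi_2=1$, and that $e^{-cK}$ is smaller than every power of
$1/\log N$.

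As in \cite{blm}, recovery will follow from an approximate dual certificate and
an injectivity estimate. The equations in the first lemma are the fixed point
equations of approximate message passing \cite{dmm}. We solve them with the tree
polynomials that Jones and Pesenti \cite{jp} developed for independent entries.
The new points are that this calculus holds for every Latin pattern satisfying
(2.1), and that trees with $K$ edges give accuracy $e^{-cK}$.

\begin{lemma}
Let $f_0,f_1$ be $C$-Lipschitz functions, possibly depending on $N$. Suppose that
their expansions $f_\theta=\sum_r a_{\theta r}\mathsf H_r$ in orthonormal Hermite
polynomials satisfy $|a_{\theta r}|\le Ce^{-cr}$, and that
$$\sum_{\theta=0,1}\pi_\theta\E f_\theta(G)^2=1,\qquad
\sum_{\theta=0,1}\pi_\theta\E f_\theta'(G)^2\le1-c.\eqno(2.2)$$
Put $b=\sum_{\theta=0,1}\pi_\theta\E f_\theta'(G)$. Then there are $c'>0$ and
random vectors $g\in\R^n$, $h\in\R^N$ such that, writing $y_j=f_\theta(h_j)$ for
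$j\in V_\theta$, with high probability
$$\|\Phi^Tg-h-y\|_2+\|\Phi y-(1+b)g\|_2\le e^{-c'K}\sqrt N.\eqno(2.3)$$
Each moment of $h_j$ converges to that of $G$, uniformly in $j$.
\end{lemma}

For independent entries, injectivity comes from a union bound over sets of
columns. Here the available concentration is only of order $e^{-cN/d}$, which may
be larger than $1/\binom N t$ already for $t=N^{o(1)}$. We use decoupling instead,
together with the chaining method of \cite{rv,kmr}.

\begin{lemma}
If $\delta>\rho$, then with high probability, for all $z\in\R^N$,
$$\|z\|_2\le C\|\Phi z\|_2+(\log N)^CN^{-1/2}\|z_{S^c}\|_1.$$
\end{lemma}

The accuracy in Lemma 2.1 outweighs the logarithmic loss in Lemma 2.2, and this
gives the main result. Let
$$F(z)=\langle\sigma,z_S\rangle+\|z_{S^c}\|_1$$
be the directional derivative of the $\ell_1$-norm at a vector with support $S$
and signs $\sigma$.

\begin{theorem}
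Assume {\em (2.1)}.

{\em (i)} If $\delta>\psi(\rho)$, then with high probability every $x$ with
support $S$ and signs $\sigma$ is the unique solution of {\em (1.1)}. Moreover,
for a constant $C=C(\delta,\rho)$, with high probability
$$\|z\|_2\le(\log N)^C\left(\|\Phi z\|_2+N^{-1/2}F(z)_+\right)
\quad\mbox{for all }z\in\R^N.\eqno(2.4)$$

{\em (ii)} If $\delta<\psi(\rho)$, then with high probability no $x$ with support
$S$ and signs $\sigma$ is a solution of {\em (1.1)}.
\end{theorem}

Since the sequences of patterns, supports and signs are arbitrary, the
probabilities converge uniformly over them. Recovery is also stable.

\begin{coro}
If $\delta>\psi(\rho)$, the following holds with high probability. Let $x\in\R^N$
satisfy $\sigma_jx_j\ge0$ on $S$, let $\|u-\Phi x\|_2\le\eta$, and let $x^*$
minimize $\|x'\|_1$ subject to $\|u-\Phi x'\|_2\le\eta$. Then
$$\|x^*-x\|_2\le(\log N)^C\left(\eta+N^{-1/2}\|x_{S^c}\|_1\right).$$
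\end{coro}

The last result shows that the bound on $d$ is optimal up to the factor
$\exp((\log\log N)^3)$.

\begin{theorem}
Fix integers $1\le l<m<M$ and let $d\to\infty$. Let $\sqrt n\,\Phi$ be an
$m\times M$ array of independent $d\times d$ circulant matrices of random signs,
so that $\Phi$ is Latin of multiplicity $d=N/M$. Let $x$ equal $1$ on the first
$ld$ coordinates and $0$ elsewhere. Then the probability that $x$ is not a
solution of {\em (1.1)} stays bounded away from zero, even if $m/M>\psi(l/M)$.
\end{theorem}

\section{Proofs}
Let $X$ be the symmetric $V\times V$ matrix with off-diagonal blocks
$\Phi,\Phi^T$ and zero diagonal blocks. Write $X=\sum_a\xi_aA_a$. By the Latin
property, each $\sqrt n\,A_a$ is a symmetric signed partial permutation matrix.
Hence
$$\|A_a\|=n^{-1/2},\qquad\sum_aA_a^2\preceq(N/n)I.\eqno(3.1)$$
We begin with singular values, for which we quote a theorem of Brailovskaya and
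van Handel, building on \cite{bbvh}.

\begin{lemma}{\em \cite[Section 2.3]{bvh}}
Let $M=M_0+\sum_a\xi_aM_a$, where the $M_a$ and $M_0$ are deterministic symmetric
$D\times D$ matrices. Let $M_{\rm free}=M_0\otimes1+\sum_aM_a\otimes\mathsf s_a$,
where the $\mathsf s_a$ are free standard semicircular elements. Put
$\varsigma^2=\|\sum_aM_a^2\|$ and $v^2=\|{\rm Cov}(M)\|$, where ${\rm Cov}(M)$ is
the covariance matrix of the entries, and suppose that $\|\xi_aM_a\|\le r$ for all
$a$. With probability at least $1-2De^{-t}$, every eigenvalue of $M$ lies within
$$C\left(\sqrt{v\varsigma}\,(\log D)^{3/4}+v\sqrt t
+r^{1/3}\varsigma^{2/3}t^{2/3}+rt\right)$$
of the spectrum of $M_{\rm free}$.
\end{lemma}

\begin{lemma}
With high probability $\|\Phi\|\le C$, and $\|\Phi^Tu\|_2\ge c\|u\|_2$ for all
$u$. If $\delta>\rho$, then also $\|\Phi_Sw\|_2\ge c\|w\|_2$ for all $w$, where
$\Phi_S$ consists of the columns in $S$.
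\end{lemma}

\noindent{\bf Proof.}
Let $\Gamma=\sum_a\xi_a\Gamma_a$ be $\Phi^T$ or $\Phi_S$, of size $p\times q$ with
$p>q$. Then $\sum\Gamma_a^T\Gamma_a=(p/n)I$ and $\sum\Gamma_a\Gamma_a^T=(q/n)I$.
Realize $\mathsf s_a=\ell_a+\ell_a^*$ on the full Fock space, where
$\ell_a^*\ell_b=\delta_{ab}$. The operator $\sum\Gamma_a\otimes\ell_a$ is
$\sqrt{p/n}$ times an isometry, and $\sum\Gamma_a\otimes\ell_a^*$ has norm
$\sqrt{q/n}$. So the spectrum of $\Gamma_{\rm free}^*\Gamma_{\rm free}$ lies
between the two numbers $(\sqrt p\pm\sqrt q)^2/n$.

Apply Lemma 3.1 to
$M=\left(\begin{smallmatrix}0&\Gamma^T\\ \Gamma&I\end{smallmatrix}\right)$ with
$t=2\log N$. Here $\varsigma\le C$, $v^2\le2d/n$ and $r=n^{-1/2}\log N$, so the
distance in that lemma is $o(1)$. By Schur complements, a number $\lambda\ne1$ is
in the spectrum of $M$ exactly when $\lambda(\lambda-1)$ is in that of
$\Gamma^T\Gamma$, and likewise in the free model. Taking $\lambda\le0$, we see
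that all eigenvalues of $\Gamma^T\Gamma$ lie within $o(1)$ of the interval above.
\qed

A {\it diagram} $H$ is a connected rooted multigraph whose vertices have types in
$\{0,1,2\}$, and in which every edge has exactly one end of type $2$. An
{\it embedding at} $\alpha\in V$ is an injective map $\varphi$ from the vertices
of $H$ to $V$ that sends vertices of type $\theta$ into $V_\theta$ and the root to
$\alpha$. We always take $\alpha$ of the same type as the root. Put
$$X^\varphi=\prod_{{\rm edges}\ uv}X_{\varphi(u)\varphi(v)},\qquad
Z_H(\alpha)=\sum_\varphi X^\varphi,\qquad
\pi^H=\prod_{v\ne{\rm root}}\pi_{{\rm type}(v)}.$$
A {\it double tree} is a tree, possibly a single vertex, with every edge doubled.

Call a quantity {\it moderate} if its modulus is at most $\exp(O(K^2\log K))$, and
{\it negligible} if its modulus is at most $\exp(-(1-o(1))(\log\log N)^3)$. These
bounds are uniform in the diagrams and vertices involved. A moderate multiple of
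a negligible quantity is negligible.

The next lemma is the source of universality. For closed walks, counts of this
kind are familiar from the spectral theory of patterned matrices \cite{ssb,bs}.

\begin{lemma}
Let $H$ have $m\le10K^2$ edges. If $H$ is a double tree, then
$\E Z_H(\alpha)-\pi^H$ is negligible. Otherwise $\sum_\varphi|\E X^\varphi|$ is
negligible.
\end{lemma}

\noindent{\bf Proof.}
An embedding partitions the edges of $H$ into blocks according to colour. The
number of partitions is moderate, so we fix one, with $r$ blocks. If some block is
a singleton then $\E X^\varphi=0$. We may therefore assume that there are no
singletons, and so $r\le m/2$.

Place the edges one at a time, each incident to a vertex already placed. The first
edge of a block has at most $N$ possible images. Each later edge of the block has
at most one, by the Latin property. So there are at most $N^r$ embeddings. If
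$r<m/2$, they contribute at most $N^{(m-1)/2}(\log N)^mn^{-m/2}=N^{-1/2+o(1)}$.

Now let $r=m/2$. All blocks are pairs, and $|\E X^\varphi|=n^{-m/2}$. By
injectivity and the Latin property, the two edges of a pair are either parallel or
vertex-disjoint.

Suppose that some pair is disjoint. Take a minimal connected subgraph $T$ that
contains the root and some disjoint pair $\{e,e'\}$. Any cycle of $T$ would contain
a removable edge other than $e,e'$, so $T$ is a tree. Every edge leading to a
non-root leaf is $e$ or $e'$. Further, $T$ contains no other pair, since otherwise
such a leaf could be deleted.

Say $e'$ is at least as far from the root as $e$. Then $e'$ is a deepest edge of
$T$. It does not meet the root, since otherwise $e$ would too. Let $f$ be the edge
just above $e'$. As $e$ and $e'$ are disjoint, $f\ne e$, and $e'$ is the only edge
below $f$.

Place $T\setminus\{f,e'\}$ first. The colour of $e'$ is now known, so $e'$ has at
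most $d$ possible images, and the image of $e'$ determines that of $f$. Thus $f$,
which is the first edge of its block, costs a factor $d$ rather than $N$. Placing
the remaining edges as before gives at most $dN^{m/2-1}$ embeddings. They
contribute at most $(N/n)^{m/2}d/N$, which is negligible.

Finally suppose that all pairs are parallel. If $H$ is not a double tree, it has at
most $m/2-1$ non-root vertices, and the contribution is negligible. A double tree
has $\pi^Hn^{m/2}(1-O(m^2/N))$ embeddings. By the first count, all but
$m^mN^{m/2-1}$ of them give distinct colours to distinct double edges, and for
these $\E X^\varphi=n^{-m/2}$. \qed

We now introduce the Gaussian model of \cite{jp}. Trees are diagrams taken up to
isomorphism. A tree is {\it planted} if its root has degree one. Every tree is a
union of planted trees joined at the root, called its {\it branches}. For planted
$\tau$, let $\gamma_\tau$ be independent centred Gaussian variables of variance
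$|\Aut\tau|\,\pi^\tau$. For a tree $\tau$ with branches $\tau_1,\dots,\tau_r$, let
$\zeta_\tau$ be the Wick product ${:}\gamma_{\tau_1}\cdots\gamma_{\tau_r}{:}$; see
\cite[Chapter 3]{jan}. For each root type the $\zeta_\tau$ are orthogonal, and
$\E\zeta_\tau^2=|\Aut\tau|\,\pi^\tau$.

For a finite sum $Y=\sum y_\tau\zeta_\tau$ over trees with root type $\theta$, put
$Y[\alpha]=\sum y_\tau Z_\tau(\alpha)$, $\alpha\in V_\theta$. Call $Y$ {\it short}
if its trees have at most $K+1$ edges and $\E Y^2\le C$. There are $e^{O(K)}$ such
trees, and each has $\E\zeta_\tau^2\ge e^{-O(K)}$. Hence $\sum|y_\tau|\le e^{O(K)}$
for short $Y$.

Let exactly one of $\theta,\theta'$ equal $2$. We define two linear maps from root
type $\theta$ to root type $\theta'$. Put $U_{\theta'}\zeta_\tau=\gamma_{\tau^+}$,
where $\tau^+$ is obtained by attaching a new root of type $\theta'$ to the old
root. If $\tau$ is planted and the neighbour of its root has type $\theta'$, put
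$L_{\theta'}\zeta_\tau=\zeta_{\tau^-}$, where $\tau^-$ is obtained by deleting the
root and rooting at that neighbour. Otherwise put $L_{\theta'}\zeta_\tau=0$. Both
maps are bounded in $L^2$, and $U_{\theta'}$ multiplies squared norms by
$\pi_\theta$.

\begin{lemma}
Let $Y,Y'$ be short, with root type $\theta$.

{\em (a)} If $Q$ is a polynomial of degree at most $5K$ with moderate
coefficients, then $\E Q(Y[\alpha],Y'[\alpha])-\E Q(Y,Y')$ is negligible.

{\em (b)} For $\alpha\in V_{\theta'}$, the following variable has negligible second
moment:
$$\sum_{\beta\in V_\theta}X_{\alpha\beta}Y[\beta]
-(U_{\theta'}Y+\pi_\theta L_{\theta'}Y)[\alpha].$$
\end{lemma}

\noindent{\bf Proof.}
The sums of the moduli of all coefficients involved are moderate. So it suffices to
treat a product of trees in (a), and a single tree in (b).

(a) A product $\prod_iZ_{\tau_i}(\alpha)$ equals the sum of $Z_H(\alpha)$ over all
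{\it gluings} $H$. A gluing identifies the roots, and possibly other vertices of
equal type, but never two vertices of the same factor. The number of gluings is
moderate, so by Lemma 3.3 only double trees matter.

In a double tree, each double edge at the root comes from two branches of
different factors. No other branch enters the part below this edge, so each of the
two covers all of that part. Such gluings therefore correspond to perfect matchings
of the branches, with no pair inside a factor, together with an isomorphism for
each pair. A pair of branches isomorphic to $\tau$ contributes
$|\Aut\tau|\,\pi^\tau$. The resulting sum is Wick's formula for
$\E\prod_i\zeta_{\tau_i}$.

(b) Let $o$ be the root of $\tau$. According to whether an embedding of $\tau$ uses
$\alpha$, we have
$$\sum_\beta X_{\alpha\beta}Z_\tau(\beta)=Z_{\tau^+}(\alpha)+\sum_vZ_{H_v}(\alpha).$$
Here $v$ runs over the vertices of type $\theta'$, and $H_v$ is $\tau$ with an extra
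edge $vo$, rooted at $v$. We compute $\E Z_{H_v}(\alpha)^2$ by gluing two copies of
$H_v$.

If $v$ is not adjacent to $o$ in $\tau$, every gluing has a cycle of length at least
four. Suppose next that $v$ is adjacent to $o$, and that $o$ has another neighbour
$w$. In a double tree, the edge $ow$ of the first copy would also be covered by the
second copy. That copy would contain both $v$ and $o$, hence the edge $vo$, which
would have multiplicity at least three. In both cases the second moment is
negligible.

In the remaining case $\tau$ is planted, and $H_v$ is $\tau^-$ with a pendant double
edge at the root. In each of $Z_{H_v}^2$, $Z_{H_v}Z_{\tau^-}$ and $Z_{\tau^-}^2$, a
gluing is a double tree exactly when it identifies the two copies of $\tau^-$ by an
isomorphism and identifies nothing else. Up to negligible terms, the three
expectations are $\pi_\theta^2$, $\pi_\theta$ and $1$ times $\E\zeta_{\tau^-}^2$.
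Hence $\E(Z_{H_v}-\pi_\theta Z_{\tau^-})^2$ is negligible. \qed

\noindent{\bf Proof of Lemma 2.1.}
We first solve the equations exactly in the Gaussian model. Define formal tree
series by
$$\hat h_\theta=U_\theta\hat g,\qquad
\hat y_\theta=\sum_r\frac{a_{\theta r}}{\sqrt{r!}}\,{:}\hat h_\theta^{\,r}{:}
\quad(\theta=0,1),\qquad\hat g=U_2\hat y_0+U_2\hat y_1.\eqno(3.2)$$
Each $U_\theta$ adds an edge, and Wick products add numbers of edges. So (3.2)
determines all coefficients by induction on the number of edges.

Let $q(t)=\sum_mq_mt^m$, where $q_m$ is the second moment of the part of
$\hat h_\theta$ with $m$ edges. It is the same for $\theta=0,1$. By orthogonality,
the corresponding series for $\hat y_\theta$ is $\sum_ra_{\theta r}^2q(t)^r$, and
that for $\hat g$ is $q(t)/t$. Thus
$$q(t)=t^2\Lambda(q(t)),\qquad
\Lambda(u)=\sum_{\theta=0,1}\pi_\theta\sum_ra_{\theta r}^2u^r.$$
By (2.2), $\Lambda(1)=1$ and $\Lambda'(1)\le1-c$, as for a subcritical branching
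process. The decay of the $a_{\theta r}$ bounds $\Lambda''$ in a fixed neighbourhood
of $1$. So there are constants $t_0,u_0>1$, with $u_0$ in this neighbourhood, such
that $t_0^2\Lambda(u_0)\le u_0$.

Induction on the partial sums gives $q(t_0)\le u_0$ and $q(1)\le1$. Since
$\Lambda(u)>u$ on $[0,1)$ by convexity, $q(1)=1$. Hence the series (3.2) converge in
$L^2$, the variable $\hat h_\theta$ is standard normal, and
$\hat y_\theta=f_\theta(\hat h_\theta)$. Let $\bar h_\theta,\bar y_\theta,\bar g$ be
the truncations to trees with at most $K$ edges. They are short, and because
$q(t_0)\le u_0$, the truncation errors are at most $e^{-cK}$ in $L^2$.

Set $g_i=\bar g[i]$, and for $j\in V_\theta$ set $h_j=\bar h_\theta[j]$ and
$\tilde y_j=\bar y_\theta[j]$. The moments of $h_j$ converge by Lemma 3.4(a). From
(3.2) we have $L_\theta\hat g=\hat y_\theta$ and
$L_2\hat y_\theta=a_{\theta1}\hat g$, where $a_{\theta1}=\E f_\theta'(G)$. Apply
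Lemma 3.4(b), and then apply Lemma 3.4(a) to the squares of the terms left over by
truncation. This gives
$$\E\|\Phi^Tg-h-\tilde y\|_2^2+\E\|\Phi\tilde y-(1+b)g\|_2^2\le Ne^{-cK}.\eqno(3.3)$$

It remains to compare $\tilde y$ with $y$. Drop the index $\theta$, and let
$p=\sum_{r\le K}a_r\mathsf H_r$. The variable $\bar h$ is centred Gaussian with
variance in $[1/2,1]$, so its density is at most twice that of $G$. Each difference
between consecutive terms of
$$\bar y,\quad f(\hat h),\quad f(\bar h),\quad p(\bar h)$$
therefore has $L^2$ norm at most $e^{-cK}$. By Lemma 3.4(a),
$\E(\tilde y_j-p(h_j))^2\le e^{-cK}$.

To pass from $p(h_j)$ to $f(h_j)$ we use a polynomial majorant. Cram\'er's inequality
$|\mathsf H_r(u)|\le2e^{u^2/4}$ gives $c_1>0$ such that $(f-p)^2(u)\le e^{-c_1K}$
when $u^2\le c_1K$. Let $\ell=\lfloor c_2K\rfloor$ with $0<c_2<1$. For all real $u$,
$$(f-p)^2(u)\le Q(u):=e^{-c_1K}+C\left(1+u^2+p(u)^2\right)
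\left(\frac{u^2}{c_1K}\right)^\ell.$$
The recurrence $u\mathsf H_r=\sqrt{r+1}\,\mathsf H_{r+1}+\sqrt r\,\mathsf H_{r-1}$
gives $\|G^\ell\mathsf H_r(G)\|_{L^2}\le(4(r+\ell))^{\ell/2}$. Also
$(r+\ell)^{\ell/2}\le(\ell/c)^{\ell/2}e^{cr/2}$ for $0<c\le1$. Summing against
$|a_r|\le Ce^{-cr}$, we obtain $\|G^\ell p(G)\|_{L^2}\le(C\ell)^{\ell/2}$. So, if
$c_2$ is small,
$$\E Q(G)\le e^{-c_1K}+(C\ell/K)^\ell\le e^{-cK}.$$
The polynomial $Q$ has degree at most $5K$ and moderate coefficients. By Lemma 3.4(a)
and the density bound, $\E Q(h_j)\le e^{-cK}$. Thus
$\E\|y-\tilde y\|_2^2\le Ne^{-cK}$. Now (2.3) follows from (3.3), Lemma 3.2 and
Markov's inequality. \qed

We turn to Lemma 2.2. Let $\varepsilon_a$ be random signs and $\xi_a'$ copies of
$\xi_a$, all independent. We use the matrix Khintchine inequality \cite{tropp}: for
deterministic matrices with at most $N^3$ rows and columns, and all $p\ge1$,
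$$\Big(\E\Big\|\sum_a\varepsilon_aM_a\Big\|^p\Big)^{1/p}\le C\sqrt{p\log N}\,
\max\Big\{\Big\|\sum_aM_aM_a^T\Big\|,\Big\|\sum_aM_a^TM_a\Big\|\Big\}^{1/2}.
\eqno(3.4)$$
We also need a bounded-degree form of Pisier's inequality \cite{pis}, and include its
proof.

\begin{lemma}
Let $Y$ be a polynomial of degree at most $r$ in the $\xi_a$, with values in a
finite-dimensional seminormed space. Let $Y^{(a)}$ be obtained by replacing $\xi_a$
with $\xi_a'$. Then for all $p\ge1$,
$$\|Y-\E Y\|_{L^p}\le C_r\Big\|\sum_a\varepsilon_a(Y-Y^{(a)})\Big\|_{L^p}.$$
\end{lemma}

\noindent{\bf Proof.}
Write $Y-\E Y=\sum_{s=1}^rY_s$, where $Y_s$ collects the terms of the Hoeffding
decomposition that involve exactly $s$ variables. Average the sum on the right first
over $\xi'$, then over those $\xi_a$ with $\varepsilon_a=-1$, and then over
$\varepsilon$. These steps do not increase the norm, and they produce
$\sum_ss2^{-s}Y_s$. Integrating out each variable independently with probability
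$1-t$ is also a contraction, and it multiplies $Y_s$ by $t^s$. Take $r$ distinct
values of $t\in(0,1)$ and invert a Vandermonde matrix to bound each $Y_s$. \qed

A {\it word} of degree $r$ is a product $P=D_0XD_1\cdots XD_r$, where each $D_i$ is
the coordinate projection onto one of $V_0,V_1,V_2$. From now on degrees are bounded
and constants may depend on them. Expand an entry of $P$ as a sum over walks, and
group the walks by the diagrams that they trace. A walk that traces a double tree is
closed, since all degrees are even. So Lemma 3.3 gives
$$\E P=\mu(P)+\mbox{a matrix with absolute row and column sums }o(1).\eqno(3.5)$$
Here $\mu(P)$ is a bounded diagonal matrix, constant on each $V_\theta$. Its entries
are the sums of $\pi^H$ over the shapes of walks that trace a double tree $H$.

For a random variable $Y\ge0$, write $Y\prec B$ if $\|Y\|_{L^p}\le(p\log N)^CB$ for
all $p\ge1$. Such bounds can be multiplied, and they pass to maxima of $N^{O(1)}$
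variables. Symmetrization, (3.1) and (3.4) give $\|X\|\prec1$.

\begin{lemma}
Let $P$ be a word, let $1\le t\le N$, and let
$\mathcal K=\{w\in\R^V:\|w\|_2\le1,\ \|w\|_1\le\sqrt t\}$. Then
$$\sup_{w\in\mathcal K}|\langle w,(P-\E P)w\rangle|\prec\sqrt{t/N}.$$
\end{lemma}

\noindent{\bf Proof.}
Put $\Delta_a=\xi_a'-\xi_a$ and $\tilde X=\sum_a\varepsilon_a\Delta_aA_a$. Since
$P^{(a)}$ is obtained by substituting $X+\Delta_aA_a$ for $X$,
$$\sum_a\varepsilon_a(P^{(a)}-P)=\sum_{P=WXW'}W\tilde XW'+\mathcal R.\eqno(3.6)$$
The sum on the right is over the $r$ factors $X$ of $P$, so $W,W'$ are words of
smaller degree. The remainder $\mathcal R$ is a sum of boundedly many terms
$W(\sum_a\varepsilon_aA_aM_aA_a)W'$, where the $M_a$ do not depend on $\varepsilon$
and $\max_a\|M_a\|\prec1$. By (3.1), both sums of squares in (3.4) for such a series
have norm at most $Cn^{-1}\max_a\|M_a\|^2$. Hence $\|\mathcal R\|\prec N^{-1/2}$.

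For $w\in\R^V$, let $T_w$ be the matrix with columns $A_aw$, and put
$$\tn w=\|T_w\|=\sup_{\|u\|_2=1}\Big(\sum_a\langle u,A_aw\rangle^2\Big)^{1/2}.$$
By (3.1), $\tn w\le C\|w\|_2$. For a coordinate vector, the Latin property gives
$\tn{e_\alpha}=n^{-1/2}$. We claim that for every word $P$,
$$\max_\alpha\tn{Pe_\alpha}\prec N^{-1/2}.\eqno(3.7)$$

This is clear in degree zero, and we use induction. By (3.5),
$\tn{(\E P)e_\alpha}\le CN^{-1/2}$. By Lemma 3.5 and (3.6), it suffices to bound
$\tn{W\tilde Xw}$ for $w=W'e_\alpha$. Condition on $\xi,\xi'$. We have
$T_{W\tilde Xw}=\sum_a\varepsilon_aT_{w_a}$ with $w_a=\Delta_aWA_aw$, and
$$\sum_aw_aw_a^T\preceq\kappa^2I,\qquad\kappa=2(\log N)\|W\|\,\tn w.$$
Both $T_wT_w^T$ and $T_w^TT_w$ are positive linear functions of $ww^T$. Therefore
$$\sum_aT_{w_a}T_{w_a}^T\preceq\kappa^2\sum_{\beta\in V}T_{e_\beta}T_{e_\beta}^T
\preceq C\kappa^2I,$$
and the same holds with the factors in the other order. By induction
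$\kappa\prec N^{-1/2}$. So (3.4) proves (3.7).

Now apply Lemma 3.5 with the seminorm in the statement. By (3.6), it suffices to
bound the process $w\mapsto\langle W^Tw,\tilde XW'w\rangle$ on $\mathcal K$. Given
$\xi,\xi'$, its increments are subgaussian for the seminorm
$$\|w\|_\circ=2(\log N)\left(\|W'\|\,\tn{W^Tw}+\|W\|\,\tn{W'w}\right).$$
Put $\omega=\sqrt t\,\max_\alpha\|e_\alpha\|_\circ$. Since $W^T$ is a word, (3.7)
gives $\omega\prec\sqrt{t/N}$.

We cover $\mathcal K$ by Maurey's argument. Each $w\in\mathcal K$ is the mean of a
random vector with values in $\{0,\pm\sqrt t\,e_\alpha\}$. By symmetrization and
(3.4), the average of $m$ independent samples has expected $\|\cdot\|_\circ$-distance
at most $C\omega\sqrt{(\log N)/m}$ from $w$. There are at most $(2|V|+1)^m$ such
averages. Together with the volume bound, this shows that the logarithm of the
covering number of $\mathcal K$ at radius $u\le\omega$ is at most
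$$C\min\left\{\omega^2u^{-2}\log^2N,\ N\log(1+2\omega/u)\right\}.$$
Split Dudley's entropy integral at $u=\omega/N$. It bounds the conditional $L^p$ norm
of the supremum by $C\omega(\log^2N+\sqrt p)$, and the lemma follows. \qed

\noindent{\bf Proof of Lemma 2.2.}
By Lemma 3.2 there are constants $c_0<C_0$ such that, with high probability,
$\|\Phi\|\le C_0$ and the singular values of $\Phi_S$ are at least $c_0$. Let $\Pi$ be
the orthogonal projection onto $\ker\Phi_S^T$, and put $\kappa=1-\rho/\delta>0$. Fix
an even $r$ with $C_0^2(1-c_0^2/C_0^2)^r\le\kappa/4$, and set
$$\Pi_r=(I-C_0^{-2}\Phi_S\Phi_S^T)^r,\qquad P=\Phi_{S^c}^T\Pi_r\Phi_{S^c}.$$
Always $\Pi_r\succeq\Pi$, so ${\rm tr}\,\Pi_r\ge n-k$. With high probability
$\|\Phi^T(\Pi_r-\Pi)\Phi\|\le\kappa/4$.

Both $\Pi_r$ and $P$ are fixed linear combinations of words. A walk contributing to
$P$ visits $V_0$ only at its two ends. If it traces a double tree, its root is
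therefore a leaf. Deleting this leaf gives exactly the double tree walks for $\Pi_r$,
with the same weights because $\pi_2=1$. So the value of $\mu(P)$ on $V_0$ equals that
of $\mu(\Pi_r)$ on $V_2$. By the trace bound it is at least $\kappa-o(1)$.

Apply (3.5) and Lemma 3.6 with $t=N/(\log N)^C$, where $C$ is large. With high
probability, $\|\Pi\Phi w\|_2^2\ge\kappa/2$ for all unit vectors $w$ supported on
$S^c$ with $\|w\|_1\le\sqrt t$. It follows that every $w$ supported on $S^c$ satisfies
$$\|w\|_2\le C\|\Pi\Phi w\|_2+t^{-1/2}\|w\|_1.$$
Take $w=z_{S^c}$, so that $\Pi\Phi w=\Pi\Phi z$. To finish, use
$c_0\|z_S\|_2\le\|\Phi z\|_2+C_0\|z_{S^c}\|_2$. \qed

\noindent{\bf Proof of Theorem 2.3.}
Absorbing $\sigma$ into the signs $s_{ij}$, we may assume that $\sigma_j=1$ on $S$.
The function $\Psi$ in (1.2) is strictly convex, tends to infinity and has
$\Psi'(0)<0$. Let $\lambda_*>0$ be its minimizer. Gaussian integration by parts gives
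$$\Psi(\lambda)-B(\lambda)=\tfrac12\lambda\Psi'(\lambda),\qquad
B(\lambda):=\rho+(1-\rho)\Pr[|G|>\lambda].\eqno(3.8)$$

Let $\clip_\lambda$ be the projection of $\R$ onto $[-\lambda,\lambda]$. For small
$\nu>0$ define
$$v_1(u)=\lambda,\qquad v_0(u)=(1-\nu)\,\E\clip_\lambda(u+\nu G),\qquad
p_\theta(u)=u-v_\theta(u).$$
Then $0\le p_\theta'\le1$. The function $v_0$ is the image of a bounded function under
the Ornstein--Uhlenbeck operator with correlation $(1+\nu^2)^{-1/2}$. So for fixed
$\nu$ the Hermite coefficients of $p_\theta$ decay exponentially, uniformly for bounded
$\lambda$. Put
$$\tilde\Psi(\lambda)=\sum_{\theta=0,1}\frac{|V_\theta|}N\E p_\theta(G)^2,\qquad
\tilde B(\lambda)=\sum_{\theta=0,1}\frac{|V_\theta|}N\E p_\theta'(G).$$
These functions are continuous, and converge locally uniformly to $\Psi$ and $B$ as
$N\to\infty$ and $\nu\to0$.

(i) Choose $\lambda_0>\lambda_*$ with $\Psi(\lambda_0)=\delta$. Then
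$\Psi'(\lambda_0)>0$, so $B(\lambda_0)<\delta$ by (3.8). Fix $\nu$ small. For large $N$
there is $\lambda$ near $\lambda_0$ with $\tilde\Psi(\lambda)=n/N$ and
$\tilde B(\lambda)\le(1-c)n/N$. Since $(p_\theta')^2\le p_\theta'$, the functions
$f_\theta=-p_\theta$ satisfy (2.2).

Apply Lemma 2.1 and put $w=h+y$. Then $w_j=\lambda$ on $S$ and
$|w_j|\le(1-\nu)\lambda$ off $S$. With high probability
$\|\Phi^Tg-w\|_2\le e^{-cK}\sqrt N$, and hence $\|g\|_2\le C\sqrt N$ by Lemma 3.2. So
for all $z$,
$$\nu\lambda\|z_{S^c}\|_1\le\lambda F(z)-\langle w,z\rangle
\le\lambda F(z)+C\sqrt N\,\|\Phi z\|_2+e^{-cK}\sqrt N\,\|z\|_2.$$
As $\delta>\psi(\rho)\ge\rho$, we may insert this into Lemma 2.2. The coefficient of
$\|z\|_2$ on the right is then at most $(\log N)^Ce^{-cK}=o(1)$, and (2.4) follows. If
$x+z$ solves (1.1), then $\Phi z=0$ and $F(z)\le\|x+z\|_1-\|x\|_1\le0$. Thus $z=0$.

(ii) On $[\lambda_*,\infty)$ the function $B^2/\Psi$ decreases strictly from
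$\psi(\rho)$ to $0$. So it equals $\delta$ at some $\lambda_0>\lambda_*$, where $B<\Psi$
by (3.8). For small $\nu$ and large $N$, there is therefore $\lambda$ near $\lambda_0$
with
$$\tilde B^2/\tilde\Psi=n/N,\qquad c\le\kappa:=\tilde B/\tilde\Psi\le1-c.$$
Here and in the rest of the proof, $c$ and $C$ do not depend on $\nu$, while $o(\cdot)$
refers to $N\to\infty$ with $\nu$ fixed.

Take $f_\theta=-\kappa p_\theta$. The first sum in (2.2) equals $1$, the second is at
most $\kappa$, and $b=-1$. With $h,g$ from Lemma 2.1, put $z_j=p_\theta(h_j)$ and
$w_j=v_\theta(h_j)$. With high probability,
$$\|\Phi z\|_2+\|\Phi^Tg-w-(1-\kappa)z\|_2=o(\sqrt N).$$
Since $\E\|h\|_2^2\le CN$, the quantity $\|z\|_2/\sqrt N$ is bounded in probability. By
Lemma 3.2, so is $\|g\|_2/\sqrt N$. The identity
$\langle\Phi^Tg,z\rangle=\langle g,\Phi z\rangle$ now shows that
$$N^{-1}\left(\langle w,z\rangle+(1-\kappa)\|z\|_2^2\right)\to0
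\quad\mbox{in probability}.\eqno(3.9)$$

The function $\lambda|p_0|-v_0p_0$ is nonnegative, and it vanishes when $\nu=0$. Since
$|v_0-\clip_\lambda|\le C\nu$, its value at $u$ is at most $C\nu(1+|u|)$. So
$\lambda F(z)-\langle w,z\rangle$ is nonnegative, with mean at most $C\nu N$.

For $j\in S$ we have $z_j=h_j-\lambda$, and therefore
$\Pr[|z_j|\le\nu^{1/4}]\le\nu^{1/4}+o(1)$. By Markov's inequality,
$\|z\|_2^2\ge\sqrt\nu\,k/2$ with probability at least $1-2\nu^{1/4}-o(1)$. Combining
these facts with (3.9), we obtain
$$\Pr\left[F(z)\le-c\sqrt\nu\,N\right]\ge1-C\nu^{1/4}-o(1).$$
Let $z'$ be the orthogonal projection of $z$ onto $\ker\Phi$. By Lemma 3.2, with high
probability $|F(z')-F(z)|\le C\sqrt N\,\|\Phi z\|_2=o(N)$. As $\nu$ is arbitrary, with
high probability $\ker\Phi$ contains a vector $z'$ with $F(z')<0$. For small $t>0$ we
then have $\|x+tz'\|_1=\|x\|_1+tF(z')<\|x\|_1$. \qed

\noindent{\bf Proof of Corollary 2.4.}
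Put $z=x^*-x$. Then $\|\Phi z\|_2\le2\eta$, and
$\|x\|_1\ge\|x+z\|_1\ge\|x_S\|_1+F(z)-\|x_{S^c}\|_1$. Hence $F(z)\le2\|x_{S^c}\|_1$, and
(2.4) applies. \qed

\noindent{\bf Proof of Theorem 2.5.}
Let $\mathbf 1\in\R^d$ be the all-ones vector. For $w\in\R^M$ we have
$\Phi(w\otimes\mathbf 1)=m^{-1/2}(\Gamma w)\otimes\mathbf 1$. Here $\Gamma$ is an
$m\times M$ matrix with independent entries, each equal to $d^{-1/2}$ times a sum of $d$
random signs. So $\Gamma$ converges in law to a standard Gaussian matrix.

Consider the matrices $\Gamma$ whose last $m$ columns form an invertible matrix
$\Gamma'$ with $\|(\Gamma')^{-1}\Gamma e_1\|_1<1$. They form a nonempty open set, whose
probability therefore has positive lower limit. For such $\Gamma$ there is $w$ with
$\Gamma w=\Gamma e_1$ and $\|w\|_1<1$. Then $x+(w-e_1)\otimes\mathbf 1$ is feasible for
(1.1), and its $\ell_1$-norm is at most $\|x\|_1-d+d\|w\|_1<\|x\|_1$. \qed

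\section{Examples}
{\it Symmetric matrices and random graphs.} The matrix $n^{-1/2}R$ of \cite{fhz} has
$\chi(i,j)=\{i,j\}$ and $d=2$. So it has the Gaussian threshold for every row set
$\Theta$, every support and every choice of signs. In particular the threshold does not
depend on $|S\cap\Theta|$. This proves the asymptotic form of the agreement between $R$
and the Gaussian matrix seen in Figures 4.1 and 4.2 of \cite{fhz}. The matrix $R$
consists of rows of the $\pm1$ adjacency matrix of a random graph with loops and edge
probability $1/2$. For any other fixed edge probability in $(0,1)$, the theorem applies
to the centred adjacency matrix.

{\it Multichannel convolutions.} An array of independent $d\times d$ circulant, Toeplitz
or Hankel sign matrices is Latin of multiplicity $d$, and so is any submatrix of it. With
$d$ at the limit allowed by (2.1), such an array uses $O(N^2/d)=N^{1+o(1)}$ random bits.
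It can be applied in $N^{1+o(1)}$ operations by the fast Fourier transform. It has the
Gaussian threshold even for signals that are constant or periodic on each block. The
theorem also covers Toeplitz arrangements of blocks with independent entries, as in
\cite{syz}, when the number of block rows obeys the bound on $d$.

{\it Gaussian entries.} Theorem 2.3 also holds for standard Gaussian $\xi_a$. Indeed,
conditioning on $\max_a|\xi_a|\le\frac12\log N$ changes probabilities by $o(1)$, and a
common rescaling then restores (1.3). One example is the real form
$\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$ of a complex Gaussian matrix,
used with the real $\ell_1$-norm.

{\it Patterns that are not Latin.} Neither half of the Latin condition can be dropped,
even when $d=2$. If every row of a matrix with independent entries is written twice, the
threshold moves to $\delta=2\psi(\rho)$. If a column in $S$ is repeated outside $S$, then
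$x$ is never the unique solution of (1.1).

\section{Conclusion}
Reusing a random variable in different rows and columns does not move the recovery
threshold, provided that it is used at most $N\exp(-(\log\log N)^3)$ times. This holds for
every arrangement of the copies and every fixed signal. The symmetric Bernoulli matrix is
an instance with multiplicity two.

Theorem 2.5 shows that a result of this generality requires $d=o(N)$. We do not know
whether $d=o(N)$ is sufficient. A single Toeplitz or circulant matrix has multiplicity of
order $N$, and is not covered by our theorem. We also do not know whether the logarithmic
factor in Corollary 2.4 can be removed.

\end{document}
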